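# Sharp bounds for the residual tumor in a nonisothermal tumor growth model of Caginalp type

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Cahn–Hilliard tumor model with thermal therapy whose optimal control was studied by Cavalleri, Colli and Rocca. We ask how small a heat source of $L^2$ norm $D\ge1$ can make the tumor if the tumor fraction must remain nonnegative. The answer depends on the order $p$ to which the proliferation function vanishes in the healthy phase. In three dimensions the final tumor mass is at least $cD^{-2}$ if $p\ge15/4$, and at least $cD^{-(6p+5)/(5p-5)}$ if $2\le p\le15/4$. An analogous bound holds in two dimensions for $2\le p<6$. These bounds cover the viscous and nonviscous systems, with regular, logarithmic or double obstacle potential. They are attained up to constants when the proliferation function is increasing and the data are smooth, separated from the pure phases and constant near the boundary. Under these assumptions we determine the order of the optimal terminal tracking cost for large control boxes. For regular potentials, we also show that solutions of the first-order conditions can miss the optimal cost by an unbounded factor.

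**Key words:** tumor growth model, Cahn–Hilliard system, nonisothermal model, optimal control, singular potentials, lower bounds.

**AMS (MOS) Subject Classification:** 35Q93, 49K20, 35K35, 35Q92, 92C50.

## 1 Introduction

This paper determines how much of a tumor can be removed by a given amount of heat in the model of Cavalleri, Colli and Rocca [CCR25, CCR26]. Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a smooth bounded domain, let $T>0$, and set $Q=\Omega\times(0,T)$. The unknowns are:

- the relative temperature $\theta$;
- the phase variable $\varphi$, equal to $-1$ in healthy tissue and to $1$ in the tumor, and its chemical potential $\mu$;
- the nutrient concentration $\sigma$.

Given a heat source $u$, they satisfy in $Q$

$$\partial_t(\theta+\ell\varphi)-\Delta\theta=u,\tag{1.1a}$$

$$\partial_t\varphi-\Delta\mu=(\lambda_P\sigma-\lambda_A-\lambda_E\theta)\,\mathsf h(\varphi),\tag{1.1b}$$

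$$\mu=\tau\partial_t\varphi-\Delta\varphi+\xi+\pi(\varphi)-\chi\sigma-\Lambda\theta,\qquad\xi\in\beta(\varphi),\tag{1.1c}$$

$$\partial_t\sigma-\Delta(\sigma-\chi\varphi)=-\lambda_C\sigma\mathsf h(\varphi)+\lambda_B(\sigma_B-\sigma)-\lambda_D\sigma\mathsf k(\theta),\tag{1.1d}$$

with homogeneous Neumann conditions and initial data $(\theta_0,\varphi_0,\sigma_0)$. Here $\beta+\pi$ is the (sub)derivative of a double-well potential, and the proliferation function satisfies $\mathsf h(-1)=0$. The tumor fraction is $(1+\varphi)/2$, so a state is meaningful only if $\varphi\ge-1$. This is automatic for the logarithmic and double obstacle potentials. For regular potentials it is not guaranteed, as noted in [CCR25, Remark 3.1].

**The control problem.** For regular potentials, [CCR26] proves the existence of optimal controls and first-order necessary conditions. If the target is healthy tissue at the final time, the problem considered there is to minimise

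$$\mathrm J=\frac12\int_\Omega|1+\varphi(T)|^2+\frac{b_5}2\int_Q|u|^2\quad\text{over}\quad\mathcal U_{\rm ad}=\{u\in L^\infty(Q):|u|\le M\}.\tag{1.2}$$

To find out what such controls can achieve, we study

$$\mathcal R(D)=\inf\Big\{\int_\Omega(1+\varphi(T)):\ \|u\|_{L^2(Q)}\le D,\ \ \varphi\ge-1\text{ in }Q\Big\}.$$

Gronwall's lemma applied to the mass balance gives only $\mathcal R(D)\ge ce^{-CD}$. The true behaviour is polynomial. Put

$$\gamma_p=\frac{8-d+2dp}{(8-d)(p-1)},$$

and consider the range

$$2\le p\le15/4\ \text{ if }d=3,\qquad 2\le p<6\ \text{ if }d=2.\tag{1.3}$$

Theorem 4.1 states that $\mathcal R(D)\ge c(1+D)^{-\gamma_p}$ whenever $\mathsf h(r)\le C(1+r)^p$ for $r\ge-1$, with $p$ in this range. The graph $\beta$ is an arbitrary maximal monotone graph, and no coupling constant has to be small.

Theorem 6.1 gives matching controls. It assumes that $\mathsf h$ is increasing, that the potential is smooth in $(-1,1)$ and at most logarithmic at $-1$, and that the data are smooth, constant near $\partial\Omega$, and satisfy $|\varphi_0|<1$. The controls act on all of $\Omega$ and may change sign, as (1.2) allows. In particular, under these assumptions,

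$$cD^{-2}\le\mathcal R(D)\le CD^{-2}\quad\text{for large }D$$

if $d=3$ and $\mathsf h$ is any $C^4$ function vanishing on $(-\infty,-1]$. For the usual $C^2$ quintic interpolation, $p=3$ and the exponent is $23/10$, whereas spatially uniform heating of uniform data gives at best the exponent $1/2$.

Two mechanisms explain the exponents.

- Holding the tumor in a bump of height $A$ and radius $\varepsilon$ costs $A\varepsilon^{d/2-4}$, while a background temperature $D$ lowers the height to $D^{-1/(p-1)}$. Balancing the two leaves the mass $D^{-\gamma_p}$.
- A bump of fixed height can be collapsed at the parabolic rate. Reaching radius $\varepsilon$ costs $\varepsilon^{d/2-3}$ and leaves the mass $\varepsilon^d$, however flat $\mathsf h$ is. In three dimensions this is better exactly when $p>15/4$.

Theorem 7.1 draws the consequences for (1.2) under the same assumptions. With $\varphi\ge-1$ and a large box, the optimal cost has order $b_5^{\gamma/(\gamma+1)}$, where $\gamma$ is the sharp exponent. For regular potentials, small $b_5$ and large $M$, we obtain three limits on possible strengthenings of [CCR26]. Every optimal state takes values below $-1$. For constant data, the first-order conditions are far from sufficient. On a solid torus with symmetric data, imposing $\varphi\ge-1$ produces a continuum of optimal controls.

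**Related literature.** Optimality conditions for isothermal tumor models were derived in, e.g., [CGRS17, GLR18], and for singular potentials in [CSS21]. Sufficient conditions are studied in [EK20]. The sliding mode feedback of [CGMR17] reaches a target in finite time, but it acts in the chemical potential, uses a Dirichlet condition for $\mu$, and requires a target in the interior of the domain of $\beta$. The backward stability estimates of [ABCFY26] concern an isothermal model with a fixed treatment. We know of no earlier sharp relation between the size of the control and the residual tumor in a Cahn–Hilliard model.

For second-order parabolic equations, the cost of approximate controllability was studied in [FZ00]. Obstructions caused by sign constraints and by multiplicative controls appear in [LTZ17] and [Kha10], and nonuniqueness of optimal controls for suitable targets in [Pig23]. Two classical ideas enter our proofs. One is Nash's combination of an energy inequality with interpolation against $L^1$ [Nas58]. The other is to prescribe a trajectory and read off the control, as in [FLMR95].

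**Plan of the paper.** Sections 2 and 3 contain the notation and hypotheses. Section 4 proves the lower bound. Section 5 shows how to realise trajectories of prescribed shape, and Section 6 uses this to prove sharpness. Section 7 returns to problem (1.2).

## 2 Notation and preliminaries

We set $H=L^2(\Omega)$, $V=H^1(\Omega)$ and $W=\{v\in H^2(\Omega):\partial_\nu v=0\}$. The norms of $H$ and $L^r(\Omega)$ are $\|\cdot\|$ and $\|\cdot\|_r$, and $\bar v$ is the mean value of $v$. The time interval is omitted from Bochner spaces. We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of the control and of $D$, and $a\asymp b$ if both inequalities hold.

We use $\|v\|_W\lesssim\|\Delta v\|+|\bar v|$ for $v\in W$, and the Gagliardo–Nirenberg and Agmon inequalities [Nir59, Agm65]:

$$\|v\|_{H^i}\lesssim\|v\|_1^{1-\vartheta}\|v\|_{H^l}^{\vartheta},\qquad\vartheta=\frac{2i+d}{2l+d},\quad0\le i\le l\le2,\tag{2.1}$$

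$$\|v\|_\infty\lesssim\|v\|^{1-d/4}\|v\|_W^{d/4},\tag{2.2}$$

$$\|v\|_\infty\lesssim\|v\|_V^{1-2/r}\|v\|_W^{2/r},\qquad r=4\text{ if }d=3,\quad 2<r<\infty\text{ if }d=2.\tag{2.3}$$

We also use standard regularity for the Neumann heat equation. The norm of a solution in $H^1(H)\cap L^\infty(V)\cap L^2(W)$ is controlled by the source in $L^2(H)$ and the initial value in $V$. If the source is in $H^1(H)$ and the initial value in $W$, the solution belongs to $C^1(H)\cap C^0(W)$.

Finally, if $\beta$ is maximal monotone, $v\in W$, $\xi\in H$ and $\xi\in\beta(v)$ a.e., then

$$\int_\Omega\xi\,\Delta v\le0.\tag{2.4}$$

Indeed, this holds for the Yosida approximations of $\beta$, hence for its minimal section by dominated convergence. The minimal section differs from $\xi$ only on countably many level sets of $v$, where $\Delta v=0$ a.e.

## 3 Hypotheses

The following assumptions hold throughout.

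**(H1)** The constants $\ell,\Lambda,\chi,\lambda_E$ are positive, and $\tau,\lambda_P,\lambda_A,\lambda_B,\lambda_C,\lambda_D$ are nonnegative.

**(H2)** The functions $\mathsf h,\mathsf k\in C^2(\mathbb R)$ are nonnegative, bounded and Lipschitz continuous, and $\mathsf h(-1)=0$.

**(H3)** $\beta$ is a maximal monotone graph in $\mathbb R\times\mathbb R$, and $\pi$ is Lipschitz continuous.

**(H4)** $\sigma_B\in L^2(Q)$, $\theta_0,\varphi_0,\sigma_0\in V$, and $\int_\Omega(1+\varphi_0)>0$.

A *solution* for $u\in L^2(Q)$ is a quintuple with

$$\theta\in H^1(V^*)\cap L^2(V),\qquad\varphi\in H^1(V^*)\cap L^2(W),\qquad\tau\varphi\in H^1(H),$$

$$\mu\in L^2(V),\qquad\xi\in L^2(H),\qquad\sigma\in H^1(H)\cap L^2(W),$$

which takes the initial data and satisfies (1.1a)–(1.1b) in $V^*$ and (1.1c)–(1.1d) a.e. We do not claim that a solution exists for every $u$ when $\beta$ is singular. All infima are taken over pairs consisting of a control and a solution.

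From Section 5 on, we also assume the following.

**(H5)** On $(-1,1)$ the graph $\beta$ is single-valued, $f=\beta+\pi$ and $\mathsf h$ are smooth, and $\mathsf h'>0$. Moreover, $|f^{(j)}(r)|\lesssim(1+r)^{-j}$ for $j=1,2$ and $-1<r\le0$.

**(H6)** $\sigma_B\in C^1(\overline Q)$. The initial data are smooth on $\overline\Omega$ and constant near $\partial\Omega$, and $|\varphi_0|<1$ on $\overline\Omega$.

The quartic, logarithmic and double obstacle potentials all satisfy (H3) and (H5). We shall work with

$$y=1+\varphi,\qquad h(y)=\mathsf h(y-1),\qquad F(y)=f(y-1).$$

**Remark 3.1.** By (H2), $h(0)=h'(0)=0$, so $h(y)\lesssim y^2$ for $y\geq0$. Under (H5) we also have, for $0<y\le1$,

$$|F(y)|\lesssim1+|\log y|,\qquad|h(y)F(y)|\lesssim y,\qquad|(hF)'(y)|\lesssim1.\tag{3.1}$$

## 4 The lower bound

**Theorem 4.1.** *Assume (H1)–(H4), and let $h(y)\lesssim y^p$ for $y\ge0$, with $p$ as in (1.3). There is $c>0$ such that, for every $u\in L^2(Q)$, every solution with $\varphi\ge-1$ in $Q$ satisfies*

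$$\int_\Omega(1+\varphi(T))\ge c\,\big(1+\|u\|_{L^2(Q)}\big)^{-\gamma_p}.$$

*Proof.* Set $D=1+\|u\|_{L^2(Q)}$ and $\alpha=d(p-1)/(8+d)$. Choose $r$ as in (2.3) so that its conjugate exponent satisfies

$$\alpha r'\le1,\qquad r'(d+6)/2\le2+2\gamma_p.\tag{4.1}$$

For $d=3$ we have $r'=4/3$, and both conditions are equivalent to $p\le15/4$. For $d=2$ we have $\alpha<1<\gamma_p$, so any large $r$ works.

**First estimate.** Let $X=\|y\|^2+\tau\|\nabla y\|^2$, and let $S$ denote the right-hand side of (1.1b). We test (1.1b) with $y$ and (1.1c) with $-\Delta y$. By (2.4) and $\int_\Omega\Delta y=0$,

$$\frac12X'+\|\Delta y\|^2\le\int_\Omega Sy+\int_\Omega\big(\pi(\varphi)-\pi(-1)-\chi\sigma-\Lambda\theta\big)\Delta y.\tag{4.2}$$

The function $e=\theta+\ell y$ solves $\partial_te-\Delta e=u-\ell\Delta y$. We test this equation with $e$ and (1.1d) with $\sigma$, and add the results to (4.2). Since $\mathsf h$ and $\mathsf k$ are bounded, Young's inequality gives

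$$\big(X+\|e\|^2+\|\sigma\|^2\big)'+\|\Delta y\|^2\lesssim X+\|e\|^2+\|\sigma\|^2+1+\|u\|^2+\|\sigma_B\|^2.$$

Gronwall's lemma yields $\|y\|_{L^2(W)}\lesssim D$. By parabolic regularity, $e$ and $\sigma$ are then bounded by $CD$ in $L^\infty(V)\cap L^2(W)$. Define

$$\Gamma=1+\|y\|_W+\|e\|_W+\|\sigma\|_W,\qquad\Gamma_0=\lambda_P\|\sigma\|_\infty+\lambda_A+\lambda_E\|e\|_\infty.$$

Using (2.3), we obtain

$$\|\Gamma\|_{L^2(0,T)}+\|\Gamma_0\|_{L^r(0,T)}\lesssim D.\tag{4.3}$$

We return to (4.2) and move the Laplacian onto $\sigma$ and $\theta$. This gives

$$X'+c\|y\|_W^2\le C\,\Gamma\|y\|.\tag{4.4}$$

**Second estimate.** Let $m(t)=\int_\Omega y(t)=\|y(t)\|_1$. Since $\theta\le e$,

$$m'\ge-\Gamma_0\int_\Omega h(y)\ge-C\Gamma_0m.\tag{4.5}$$

In particular, $m_*:=m(T)>0$. Set $\delta=D^{-r'}$. By (4.3), the integral of $\Gamma_0$ over any interval of length at most $\delta$ is bounded. Hence there is $C_1\ge1$ such that

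$$m(t')\le C_1m(t)\qquad\text{if }0\le t-t'\le\delta.$$

We may assume that $m_*\le D^{-\gamma_p}$ and $m(0)>2C_1m_*$, since otherwise there is nothing to prove. Let $t_0$ be the last time at which $m=2m_*$. Then $t_0>\delta$, and the function $z=y/m_*$ satisfies

$$\|z(t)\|_1\le2C_1\qquad\text{on }[t_0-\delta,T].$$

**Third estimate.** We now bound the concentration of $z$ on this interval. Let $j=0$ if $\tau=0$ and $j=1$ if $\tau>0$. Define $\rho(t),k(t)>0$ by

$$\rho^{2j+d}=X/m_*^2\asymp\|z\|_{H^j}^2,\qquad k^{4+d}=\|z\|_W^2.$$

By (2.1), $\rho\lesssim k$ and $\|z\|\lesssim\rho^{d/2}$. Put

$$Z=\rho^{2j+d+4},\qquad E=\rho^4k^{4+d}\gtrsim\rho^{8+d}.$$

We multiply (4.4) by $\rho^4/m_*^2$. The right-hand side is then at most $C\Gamma E^{1/2}/m_*$, so Young's inequality gives

$$Z'+cE\le C_2\Gamma^2/m_*^2.\tag{4.6}$$

Moreover, $E\gtrsim Z^{1+1/\lambda}$ with $\lambda=(2j+d+4)/(4-2j)\le(d+6)/2$. Therefore the function

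$$\widetilde Z(t)=Z(t)-C_2m_*^{-2}\int_{t_0-\delta}^t\Gamma^2$$

satisfies $\widetilde Z'\le-c(\widetilde Z_+)^{1+1/\lambda}$. Whatever its initial value, it follows that $\widetilde Z(t_0)\le C\delta^{-\lambda}$. By (4.1),

$$\delta^{-\lambda}\le D^{2+2\gamma_p}\le D^2/m_*^2.$$

Thus $Z(t_0)\lesssim D^2/m_*^2$, and integrating (4.6) yields

$$\int_{t_0}^TE\lesssim D^2/m_*^2.\tag{4.7}$$

**Conclusion.** Let $b=d(p-2)/4$. By (2.2),

$$\int_\Omega z^p\le\|z\|^2\|z\|_\infty^{p-2}\lesssim\|z\|^{p-b}\|z\|_W^b\lesssim\rho^{d(p-b)/2}k^{(4+d)b/2}.$$

The last two exponents add up to $d(p-1)=(8+d)\alpha$. Also $b/2\le\alpha$, because $p\le2+8/d$. Since $\rho\lesssim k$, we get $\int_\Omega z^p\lesssim E^\alpha$.

We now integrate the first inequality of (4.5) over $(t_0,T)$. By Hölder's inequality, (4.1), (4.3) and (4.7),

$$m_*=m(t_0)-m(T)\lesssim m_*^p\int_{t_0}^T\Gamma_0E^\alpha\lesssim m_*^{p-2\alpha}D^{1+2\alpha}.$$

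Since $p-1-2\alpha>0$ and $(1+2\alpha)/(p-1-2\alpha)=\gamma_p$, the theorem follows. ∎

## 5 The reduced system

From now on (H1)–(H6) hold. We use (1.1c) and (1.1a) as definitions of the temperature and the control:

$$\Lambda\theta=\tau\partial_ty-\Delta y+F(y)-\chi\sigma-\mu,\qquad u=(\partial_t-\Delta)\theta+\ell\partial_ty.\tag{5.1}$$

Set $\kappa=\lambda_E/\Lambda$ and $g=1+\kappa\tau h$. Then (1.1b) becomes

$$g(y)\partial_ty-\Delta\mu-\kappa h(y)\mu=h(y)G,\qquad G=\kappa\Delta y-\kappa F(y)+(\lambda_P+\kappa\chi)\sigma-\lambda_A.\tag{5.2}$$

Let $\Psi'=g$, $\Psi(0)=0$, and $N=\int_\Omega\Psi(y)$. Integrating (5.2) gives

$$N'=-\kappa\int_\Omega h'(y)|\nabla y|^2+\int_\Omega h(y)\big(\kappa\mu-\kappa F(y)+(\lambda_P+\kappa\chi)\sigma-\lambda_A\big).\tag{5.3}$$

### 5.1 Trajectories of prescribed shape

We prescribe $y$ up to finitely many parameters, together with the same number of Fourier modes of $\mu$. Let $\mathcal E$ be the span of the first $J\ge1$ Neumann eigenfunctions $e_1,\dots,e_J$, and let

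$$\mathcal W=\{v\in C^4(\overline\Omega):\partial_\nu v=\partial_\nu\Delta v=0\}.$$

Let $I$ be a compact time interval with left endpoint $t_0$, and let $\mathcal O\subset\mathbb R^J$ be open. Fix $\mu_{\mathcal E}\in C^1(I;\mathcal E)$ and $Y\in C^2(I\times\mathcal O;\mathcal W)$, where $Y$ takes values in an open interval on which $F$ is $C^2$. We look for

$$y(t)=Y(t,A(t)),\qquad\mu=\mu_{\mathcal E}+\eta,\qquad\eta(t)\in W\cap\mathcal E^\perp.$$

Equation (5.2) reads

$$\mathcal L(A',\eta):=g(y)\,\partial_AY\cdot A'-\Delta\eta-\kappa h(y)\eta=R,\tag{5.4}$$

$$R:=h(y)(G+\kappa\mu_{\mathcal E})+\Delta\mu_{\mathcal E}-g(y)\partial_tY.$$

**Lemma 5.1.** *Suppose that $\mathcal L:\mathbb R^J\times(W\cap\mathcal E^\perp)\to H$ is injective for all $(t,A)\in I\times\mathcal O$. Given $A(t_0)\in\mathcal O$ and $\sigma(t_0)\in W$, system (1.1) has a solution of the above form, which can be continued as long as $A$ stays in a compact subset of $\mathcal O$. On compact intervals of existence, $u$ is bounded and*

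$$y\in C^2(\mathcal W),\qquad\mu\in C^1(W),\qquad\sigma\in C^1(H)\cap C^0(W).$$

*Moreover,*

$$\|\sigma(t)\|_\infty\le\|\sigma(t_0)\|_\infty+\int_{t_0}^t\big(\chi\|\Delta y\|_\infty+\lambda_B\|\sigma_B\|_\infty\big).\tag{5.5}$$

*Proof.* The operator $\mathcal L$ is a compact perturbation of the isomorphism $(a,\eta)\mapsto\sum a_ie_i-\Delta\eta$, so it is invertible. It depends on $(t,A)$ in a $C^1$ way. Hence $A'\in\mathbb R^J$, $\eta\in W$ and $\theta\in C^0(\overline\Omega)$ are locally Lipschitz functions of $(t,A,\sigma)\in I\times\mathcal O\times C^0(\overline\Omega)$.

We are left with an ordinary differential equation for $A$ coupled to the semilinear heat equation (1.1d). The contraction principle in $\mathbb R^J\times C^0(\overline\Omega)$ gives a local solution. The zeroth-order coefficient in (1.1d) has the favourable sign, so the maximum principle gives (5.5), and with it the continuation statement.

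Parabolic regularity yields $\sigma\in H^1(H)$. Then $R\in H^1(H)$, so $(A',\eta)\in H^1(\mathbb R^J\times W)$ and $\theta\in H^1(H)$. The source in the heat equation for $\sigma$ is therefore in $H^1(H)$, and $\sigma\in C^1(H)\cap C^0(W)$. Consequently $(A',\eta)$ is $C^1$. Finally, $\Delta\mu$ is bounded by (5.2), and $(\partial_t-\Delta)\sigma$ is bounded by (1.1d). Hence (5.1) shows that $u$ is bounded. ∎

**Remark 5.2.** Suppose that values of $y,\partial_ty,\mu,\sigma$ satisfying (5.2) are given at $t_0$. Suppose also that $y=Y(t_0,A(t_0))$, that $\mu_{\mathcal E}(t_0)$ is the projection of $\mu$ onto $\mathcal E$, and that $\partial_ty=\partial_tY+\partial_AY\cdot a$ for some $a$. By injectivity of $\mathcal L$, the solution of Lemma 5.1 starts with these values, hence with the same $\theta$. This allows us to match initial data and to concatenate solutions.

For $J=1$ the space $\mathcal E$ consists of the constants, and $\mathcal L$ is invertible when $y$ is small.

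**Lemma 5.3.** *There are $A_0\in(0,1)$ and $C_*>0$ such that the following holds for $y\in C^0(\overline\Omega)$, $a\in\mathbb R$ and $\eta\in W$ with $\bar\eta=0$.*

*(i) Let $0<y\le A_0$ and $a\,g(y)y-\Delta\eta-\kappa h(y)\eta=R$. If $|R|\le(k+|v|)y$ with a constant $k\ge0$ and $v\in H$, then*

$$|a|\,\|y\|+\|\eta\|_W\le C_*(k\|y\|+\|v\|).$$

*(ii) If $|y|\le A_0$ and $a\,g(y)-\Delta\eta-\kappa h(y)\eta=R$, then $|a|+\|\eta\|_W\le C_*\|R\|$.*

*(iii) In both cases, $R=\kappa h(y)$ implies $\|\eta\|_\infty\le1/4$.*

*Proof.* In (i), we integrate the equation and multiply by $\|y\|/\|y\|_1$. Since $g\ge1$, $h(y)\lesssim y$ and $\|y\|^2\le\|y\|_1$, we get

$$|a|\,\|y\|\le k\|y\|+\|v\|+C\|y\|\|\eta\|_W.$$

The equation then gives $\|\eta\|_W\lesssim k\|y\|+\|v\|+\|y\|\|\eta\|_W$, and the last term is absorbed for small $A_0$. In (ii), the same two steps give $|a|+\|\eta\|_W\lesssim\|R\|+A_0\|\eta\|_W$. Decreasing $A_0$ further yields (iii). ∎

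### 5.2 Preparation of the state

We first bring the tumor to a small positive constant. The control used here will not depend on $D$.

**Proposition 5.4.** *Let $A_1\in(0,A_0]$ and $K>0$. There are $t_1\in(0,T/2]$ and a solution on $[0,t_1]$, with bounded control and $0<y<2$, such that at time $t_1$ the functions $y$ and $\partial_ty$ are constant in space and*

$$y<A_1,\qquad\bar\mu=-K,\qquad\sigma\in W,\qquad\|\sigma\|_\infty\le\|\sigma_0\|_\infty+1.$$

*Proof.* Fix a smooth nondecreasing function $\iota$ on $[0,1]$ with $\iota(0)=0$, $\iota(1)=1$ and $\iota'(0)=\iota'(1)=0$. Let $A_2>0$ be a small number, to be chosen in the second step.

**First step.** Put $y_0=1+\varphi_0$ and $\mu_*=-\Delta y_0+F(y_0)-\chi\sigma_0-\Lambda\theta_0$. Let $y_1$ solve

$$(1-\tau\Delta)y_1=\Delta\mu_*+(\lambda_P\sigma_0-\lambda_A-\lambda_E\theta_0)h(y_0),$$

with the Neumann condition if $\tau>0$. By (H6), $y_0,y_1\in\mathcal W$. The values $y=y_0$, $\partial_ty=y_1$, $\mu=\mu_0:=\tau y_1+\mu_*$ and $\sigma=\sigma_0$ satisfy (5.2) and give $\theta=\theta_0$.

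Let $\Phi_s$ be the flow of $\dot r=-\kappa h(r)/g(r)$ on $(0,2)$. Along it, $r\to0$ and $\dot r/r\to0$. Since $\min y_0$ and $\max y_0$ lie on the same orbit, there is $s_0$ such that $z=\Phi_{s_0}(y_0)$ satisfies $\max z\le A_2$ and $\max z\le2\min z$.

On $[0,\varepsilon]$ we take $A(0)=0$ and

$$Y=\Phi+ty_1+\sum_iA_ie_i,\qquad\Phi:=\Phi_{s_0\iota(t/\varepsilon)}(y_0),\qquad\mu_{\mathcal E}=\Pi\mu_0-\frac{s_0}\varepsilon\iota'(t/\varepsilon),$$

where the coefficients in the sum are the components of $A$, and $\Pi$ is the projection onto $\mathcal E$. We let $\mathcal O$ be a small ball, so that for small $\varepsilon$ the function $Y$ takes values in a fixed compact subset of $(0,2)$.

Testing $\mathcal L(a,\eta)=R$ with $\sum a_ie_i$ gives $\|\sum a_ie_i\|\le\|R\|+C\|\eta\|$. Hence $\|\Delta\eta\|\le C\|R\|+C\|\eta\|$, with $C$ independent of $y$ and $J$. Since $\eta\perp\mathcal E$, the operator $\mathcal L$ has a uniformly bounded inverse once $J$ is fixed large enough.

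The terms of order $1/\varepsilon$ in $R$ add up to

$$-\frac{\kappa s_0}\varepsilon\,\iota'(t/\varepsilon)\,g(y)\Big(\frac hg(y)-\frac hg(\Phi)\Big).$$

The other terms are bounded uniformly in $\varepsilon$, by (5.5). Thus $|A'|\le C(1+|A|/\varepsilon)$, and $|A|\le C\varepsilon$ by Gronwall's lemma. For small $\varepsilon\le T/4$ the solution therefore exists on $[0,\varepsilon]$, and $z_0=y(\varepsilon)$ satisfies

$$\max z_0\le2A_2,\qquad\max z_0\le3\min z_0,\qquad\|\sigma(\varepsilon)\|_\infty\le\|\sigma_0\|_\infty+1/2.$$

We fix such an $\varepsilon$ and put $z_1=\partial_ty(\varepsilon)\in\mathcal W$.

**Second step.** On $[\varepsilon,\varepsilon+\varepsilon']$ we take $J=1$, $Y=Aw$ and $A(\varepsilon)=1$, where

$$w=(1-\tilde\iota)\big(z_0+(t-\varepsilon)z_1\big)+\tilde\iota\,\bar z_0,\qquad\tilde\iota=\iota\big((t-\varepsilon)/\varepsilon'\big).$$

We let $\mu_{\mathcal E}$ pass affinely from $\bar\mu(\varepsilon)$ to $-K$. For small $\varepsilon'$,

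$$\tfrac12\min z_0\le w\le2\max z_0\le4A_2,\qquad|\partial_tw|\le\big(C+12\|\iota'\|_\infty/\varepsilon'\big)w.$$

As long as $4A_2A<A_0$, Lemma 5.3(i), (3.1) and (5.5) give $|A'/A|\le C+C_3/\varepsilon'$. Here $C$ is independent of $\varepsilon'$, and $C_3$ depends only on $C_*$, $\sup g$ and $\iota$. Hence $|\log A|\le C_3+1$ for small $\varepsilon'$.

We choose $A_2$ so that $4A_2e^{C_3+1}<A_1$. Then, for small $\varepsilon'$, the solution exists up to $t_1=\varepsilon+\varepsilon'$ and has the stated properties. ∎

## 6 The sharpness of the lower bound

**Theorem 6.1.** *Assume (H1)–(H6), and let either*

*(a) $\gamma=2d/(6-d)$, or*

*(b) $\gamma=\gamma_p$, where $p\ge2$ and $h'(y)\asymp y^{p-1}$ for $0<y\le1$.*

*For every $D\ge1$ there are $u\in L^\infty(Q)$ and a solution such that $|\varphi|<1$ in $\overline Q$, the function $\varphi(T)$ is constant, and*

$$\|u\|_{L^2(Q)}\lesssim D,\qquad1+\varphi(T)\lesssim D^{-\gamma}.$$

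*Proof.* We continue the solution of Proposition 5.4 on $[t_1,T]$. The numbers $A_1$ and $K$ are chosen below. Their choice uses only $t_1\le T/2$ and $\|\sigma(t_1)\|_\infty\le\|\sigma_0\|_\infty+1$, and does not depend on $D$.

**The profiles.** Fix $x_0\in\Omega$, a small $r_0\in(0,1)$, and a smooth function $\varrho:\overline\Omega\to[0,1]$. We require that $\varrho=|x-x_0|^2$ for $|x-x_0|\le r_0$, that $\varrho>0$ away from $x_0$, and that $\varrho$ is constant near $\partial\Omega$. For real $n\ge1$ set

$$q_n=1+(n-1)\varrho,\qquad w_n=q_n^{-2}\in\mathcal W.$$

Then $w_1=1$ and $n^{-2}\le w_n\le1$. We have $q_n\asymp1+n|x-x_0|^2$, $n\varrho\le q_n\le n$ and $|\nabla\varrho|^2\lesssim\varrho$. Therefore, for $i\le2$ and $k\le4$,

$$|n^i\partial_n^i\nabla^kw_n|\lesssim(n/q_n)^{k/2}w_n,\qquad\|w_n\|_1\asymp n^{-d/2},\qquad\|w_n\|+\|1/q_n\|\lesssim n^{-d/4}.\tag{6.1}$$

Let $t_*=(t_1+T)/2$ and

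$$\zeta(t)=16\,(t-t_1)^2(T-t)^2/(T-t_1)^4.$$

We apply Lemma 5.1 with $J=1$, $\mathcal O=(0,A_0)$ and

$$Y=Aw_{n(t)},\qquad\mu_{\mathcal E}=-\Theta(t),\qquad\Theta=KP.$$

The functions $n$ and $P$, and a reference height $\widehat A$, are as follows.

- In case (a), let $\delta=D^{-4/(6-d)}$, let $L\ge1$ be a large constant, and set
$$n=1+\frac{L\zeta}{\sqrt{\delta^2+(t-t_*)^2}},\qquad P=1+D^{1/2}(t-t_1),\qquad\widehat A=1.$$
- In case (b), let $s=1+D\zeta$, and set
$$n=s^{\frac{4p}{(8-d)(p-1)}},\qquad P=1+D(t-t_1),\qquad\widehat A=s^{-\frac1{p-1}}.$$
Note that $\widehat An^{2-d/4}=s$ and $\widehat An^{-d/2}=s^{-\gamma_p}$.

In both cases $n(t_1)=n(T)=P(t_1)=1$ and $n'(t_1)=0$, so Remark 5.2 applies. The function $n$ increases up to $t_*$ and decreases afterwards. Define

$$B=\widehat An^{-d/2}\ \text{ on }[t_1,t_*],\qquad B=B(t_*)\ \text{ on }[t_*,T].$$

Then $B$ is $C^1$, $B(t_1)=1$, $B(T)\asymp D^{-\gamma}$, and $Bn^{d/2}\le\widehat A\le1$.

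We claim that, with a constant depending on $L$ but not on $K$,

$$\int_{t_1}^t\widehat An+\log n+\log\frac1B+n^{-d/4}\Big(\widehat An+\frac{|n'|}n\Big)\lesssim P(t).\tag{6.2}$$

In case (b), this follows from $\widehat An\le s$, from $s+|s'|\lesssim P$, and from the monotonicity of $P$. In case (a), the left-hand side is bounded for $t\le(t_1+t_*)/2$. For later times, $P\gtrsim D^{1/2}$. Since $n\lesssim1/\delta$ and $|n'|\lesssim n^2$, the left-hand side is then at most $C(\log D+\delta^{-(4-d)/4})\lesssim D^{1/2}$.

**First estimate: the mass.** By (6.1), $N\asymp An^{-d/2}$. Fix $\varepsilon_0>0$ so that $N\le\varepsilon_0n^{-d/2}$ implies $A\le A_0/2$. Then fix $A_1\le A_0$ with $|\Omega|\Psi(A_1)\le\varepsilon_0$. We show that, for suitable $L$ and $K$,

$$N<\varepsilon_0B\tag{6.3}$$

as long as the solution exists.

This holds at $t_1$. Suppose that equality first occurs at a time $t$, so that $N'(t)\ge\varepsilon_0B'(t)$. We have $A\lesssim\widehat A$ up to time $t$, and $A\asymp Bn^{d/2}$ at time $t$. Since $|\Delta y|\lesssim An$, estimates (5.5), (3.1) and (6.2) give

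$$\|\sigma\|_\infty+\|F(y)\|_\infty\le CP\qquad\text{at time }t.$$

The right-hand side of (5.4) is

$$R=h(y)(G-\kappa\Theta)-g(y)An'\partial_nw_n.\tag{6.4}$$

By Lemma 5.3(iii), the term $-\kappa\Theta h(y)$ contributes at most $\Theta/4$ to $\|\eta\|_\infty$. The rest of $R$ is bounded by $C(An+P+|n'|/n)y$, so it contributes at most $CP$, by Lemma 5.3(i), (6.1) and (6.2). These constants do not depend on $K$. For large $K$, (5.3) therefore gives

$$N'\le-\kappa\int_\Omega h'(y)|\nabla y|^2-\frac\kappa2KP\int_\Omega h(y).\tag{6.5}$$

If $t\ge t_*$, this contradicts $B'(t)=0$. So let $t<t_*$. Then $A\asymp\widehat A$, and $y\ge A/4$ on the ball $|x-x_0|\le r_0n^{-1/2}$.

In case (b), $\int_\Omega h(y)\gtrsim A^pn^{-d/2}\gtrsim B/s$, whereas $|B'|=\gamma_pBs'/s\lesssim PB/s$. Thus (6.5) gives a contradiction for large $K$.

In case (a), $A$ lies in a compact subset of $(0,1)$ that is independent of $L$ and $K$. Hence there is $c_1>0$, also independent of them, such that

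$$\int_\Omega h(y)\ge c_1n^{-d/2},\qquad\int_\Omega h'(y)|\nabla y|^2\ge c_1(n-2)n^{-d/2}.$$

The second inequality is trivial for $n\le2$. For $n>2$ it follows from $h'>0$ by rescaling the ball $|x-x_0|\le r_0(n-1)^{-1/2}$.

Considering separately the sets $\{\zeta\ge1/2\}$ and $\{\zeta<1/2\}$, we find $n'/n\le2n/L+C_L$. Therefore

$$|B'|\le d\,n^{-d/2}(n/L+C_L).$$

We first choose $L$ with $\varepsilon_0d/L\le\kappa c_1$, and then $K$ large. Again (6.5) gives a contradiction, and (6.3) is proved.

In particular, $A\le A_0/2$. For fixed $D$, Lemma 5.3(i) bounds $|A'/A|$, so $A$ also stays away from zero. The solution thus exists on $[t_1,T]$ and satisfies

$$A\lesssim Bn^{d/2}\le\widehat A,\qquad1+\|\sigma\|_\infty\lesssim\Theta,\qquad y(T)=A(T)\lesssim D^{-\gamma}.\tag{6.6}$$

From now on, constants may depend on $L$, $K$ and the solution on $[0,t_1]$.

**Second estimate: the time derivatives.** Let $h_A=\max_{[0,A]}h'$, so that $h(y)\le h_Ay$. Set $\omega=n+D^{1/2}$ in case (a) and $\omega=(2D/s)^{1/2}$ in case (b). Then $\omega\ge1$ and

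$$|n'|\lesssim\omega n,\qquad|n''|\lesssim\omega^2n,\qquad h_A(An+\Theta)\lesssim\omega.\tag{6.7}$$

In case (a), this follows from $|n'|\lesssim n^2$, $|n''|\lesssim n^3$ and $\Theta\lesssim D^{1/2}$.

In case (b), the first two bounds follow from $|s'|\lesssim(Ds)^{1/2}$ and $|s''|\lesssim D$. For the third we use $An\lesssim s$ and $h_A\lesssim A^{p-1}$. Before $t_*$, we have $h_A\lesssim1/s$ and $\Theta\lesssim(Ds)^{1/2}$. After $t_*$, (6.6) gives $A\lesssim\widehat A(t_*)$, so $h_A\lesssim1/D$, while $\Theta\lesssim D$.

By (6.4), (6.6), (6.7) and (3.1), $|R|\lesssim\omega y$. With $a=A'/A$, Lemma 5.3(i) and (6.1) give

$$|a|+\|\eta\|_W\lesssim\omega,\qquad|\partial_ty|\lesssim\omega y,\qquad|\partial_t\Delta y|\lesssim\omega ny.$$

Differentiating (5.4) in time, we obtain

$$a'g(y)y-\Delta\partial_t\eta-\kappa h(y)\partial_t\eta=\partial_tR-a\,\partial_t\big(g(y)y\big)+\kappa\eta\,\partial_th(y).$$

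On the right-hand side, (6.7) gives

$$|\partial_th(y)|\big(|\Delta y|+|\sigma|+1+\Theta\big)+h(y)|\partial_t\Delta y|\lesssim\omega y\,h_A(An+\Theta)\lesssim\omega^2y.$$

By (3.1), $|\partial_t(hF)(y)|\lesssim\omega y$. The derivative of the last term of (6.4), and the two terms outside $\partial_tR$, are bounded by $C\omega^2y$. The whole right-hand side is therefore bounded by $C(\omega^2+\Theta'+|\partial_t\sigma|)y$. A second application of Lemma 5.3(i) yields

$$\|\partial_t^2y\|+\|\partial_t\eta\|\lesssim(\omega^2+\Theta')\|y\|+\|\partial_t\sigma\|.$$

**Third estimate: the control.** By (H5) and (6.1), $|\partial_tF(y)|\lesssim\omega$ and $|\Delta F(y)|\lesssim n/q_n$. Inserting all these bounds into (5.1), we get

$$\|u\|\lesssim U+\|\partial_t\sigma\|+\|\Delta\sigma\|,\qquad U:=\widehat An^{-d/4}(n+\omega)^2+\omega+n^{1-d/4}+\Theta'.$$

Since $1+\|\Delta y\|\lesssim U$, parabolic regularity for (1.1d) gives $\|u\|_{L^2(t_1,T;H)}\lesssim\|U\|_{L^2(t_1,T)}$.

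In case (a), $U\lesssim n^{2-d/4}+D$, and

$$\int_{t_1}^Tn^{4-d/2}\lesssim\delta^{-(6-d)/2}=D^2.$$

In case (b), $\widehat An^{2-d/4}=s\le2D$ and $\omega^2+\Theta'\lesssim D$. Also $n^{1-d/4}\le s$, because $p\ge2$. Hence $U\lesssim D$.

The control on $[0,t_1]$ does not depend on $D$, so $\|u\|_{L^2(Q)}\lesssim D$ in both cases. ∎

Combining Theorems 4.1 and 6.1 gives the following result.

**Corollary 6.2.** *Assume (H1)–(H6). Then $\mathcal R(D)\asymp D^{-\gamma}$ for large $D$ in each of the following cases:*

*(A) $d=3$ and $h(y)\lesssim y^{15/4}$ for $y\ge0$, with $\gamma=2$;*

*(B) $h'(y)\asymp y^{p-1}$ on $(0,1]$ and $p$ satisfies (1.3), with $\gamma=\gamma_p$.*

**Remark 6.3.** If $d=2$ and $h(y)\lesssim y^6$, the two theorems give $c_\varepsilon D^{-1-\varepsilon}\le\mathcal R(D)\le CD^{-1}$ for every $\varepsilon>0$ and large $D$. In this case we determine the exponent, but not the exact order.

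## 7 Consequences for the optimal control problem

We call the potential *regular* if $\beta,\pi\in C^2(\mathbb R)$ and $\beta=\widehat\beta'$, where $\widehat\beta\ge0$ and $|\beta|\lesssim1+\widehat\beta$. For such potentials we use the following facts from [CCR26, Theorems 4.1, 4.2, 7.2, 7.3 and their proofs].

- Every $u\in L^\infty(Q)$ has a unique strong solution. It coincides with the solution constructed above for our controls.
- If admissible controls converge weakly-$*$, the corresponding functions $\varphi$ converge uniformly in $\overline Q$.
- The derivative of the cost is $D\mathrm J(u)[v]=\int_Q(\mathrm z+b_5u)v$. Here $\mathrm z$ is the first component of the unique solution of a linear adjoint Neumann problem, whose coefficients and data are functions of the state.

The first-order condition for (1.2) is therefore

$$\int_Q(\mathrm z+b_5u)(v-u)\ge0\qquad\text{for all }v\in\mathcal U_{\rm ad}.\tag{7.1}$$

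For any potential, let $\mathrm J_+$ be the infimum in (1.2) over the solutions with $\varphi\ge-1$. For the logarithmic and double obstacle potentials this is simply the optimal value.

**Theorem 7.1.** *Assume (H1)–(H6) and one of the cases (A), (B) of Corollary 6.2. In case (A), put $p=15/4$. The following holds, with constants independent of $b_5\in(0,1]$ and $M$.*

*(i) For every $b_5$ there is $M(b_5)$ such that $\mathrm J_+\asymp b_5^{\gamma/(\gamma+1)}$ for $M\ge M(b_5)$. In case (A) this reads $\mathrm J_+\asymp b_5^{2/3}$.*

*Assume in addition that the potential is regular.*

*(ii) There are $M_0,b_0>0$ such that, for $M\ge M_0$ and $b_5\le b_0$, every optimal state of (1.2) satisfies $\min_{\overline Q}\varphi<-1$.*

*(iii) Let $\theta_0,\varphi_0,\sigma_0,\sigma_B$ be constant. For all $b_5$ and $M$, condition (7.1) has a solution $u^\circ\in\mathcal U_{\rm ad}$ whose state satisfies $\varphi>-1$ and whose cost satisfies $\mathrm J(u^\circ)\gtrsim b_5^{1/p}$. In particular, $\mathrm J(u^\circ)/\mathrm J_+\to\infty$ as $b_5\to0$ with $M\ge M(b_5)$.*

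*(iv) Let $d=3$. Suppose that $\Omega$ and the data are invariant under rotations about an axis that does not meet $\overline\Omega$. For small $b_5$ and $M\ge M(b_5)$, the value $\mathrm J_+$ is attained by a continuum of controls.*

*Proof.* **(i)** Let $D=b_5^{-1/(2\gamma+2)}$. By Theorem 4.1, every solution with $\varphi\ge-1$ satisfies

$$\mathrm J\gtrsim\big(1+\|u\|_{L^2(Q)}\big)^{-2\gamma}+b_5\|u\|_{L^2(Q)}^2\gtrsim b_5^{\gamma/(\gamma+1)},\tag{7.2}$$

as one sees by comparing $\|u\|_{L^2(Q)}$ with $D$. The control of Theorem 6.1 gives the opposite inequality. We take $M(b_5)$ to be its $L^\infty$ norm.

**(ii)** It suffices to find one bounded control with $y(T)=0$. The minimum in (1.2) is then $O(b_5)$ for large $M$, which is incompatible with (7.2) for small $b_5$.

We start from Proposition 5.4 with $A_1=A_0/4$. For $\lambda\in[0,1]$, we apply Lemma 5.1 and Lemma 5.3(ii) on $[t_1,T]$ with

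$$Y=A+\lambda A_1\zeta(t)\varrho(x),\qquad\mathcal O=(-A_0/2,A_0/2),\qquad\mu_{\mathcal E}=-K.$$

The solution depends continuously on $\lambda$, by the contraction argument. The functions $G$ and $\partial_tY$ are bounded independently of $K$, so $\|\eta\|_\infty\le C+K/4$. For large $K$, integrating (5.2) gives

$$N'\le-\frac\kappa2K\int_\Omega h(y)\le0.$$

Since $0\le N\le N(t_1)$ implies $|A|\le A_1$, the solution exists as long as $N\ge0$.

Let $\mathcal A$ be the set of those $\lambda$ for which $N>0$ on all of $[t_1,T]$. It is open in $[0,1]$. It contains $0$, because $|A'|\le C_K|A|$ when $\lambda=0$.

It does not contain $1$ if $K$ is large. Indeed, if $\lambda=1$, $\zeta\ge1/2$ and $N\ge0$, then $y$ is nonconstant and hence positive somewhere. By compactness in $(A,\zeta)$, we have $\int_\Omega h(y)\ge c$ with $c$ independent of $K$. So $N'\le-cK$ on an interval of length comparable to $T$, and $N$ must reach zero.

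Hence there is $\lambda\in\overline{\mathcal A}\setminus\mathcal A$. For this value the solution exists on $[t_1,T]$, and $N$ is nonnegative, nonincreasing, and zero at some time. Thus $|\Omega|\Psi(A(T))=N(T)=0$, that is, $y(T)=0$.

**(iii)** Let $u^\circ$ minimise $\mathrm J$ among the admissible controls that depend only on time. It exists by the direct method. By uniqueness, its state and adjoint state solve the corresponding ordinary differential equations, so $\mathrm z$ depends only on time. The integral in (7.1) is then unchanged when $v$ is replaced by its spatial mean. Hence (7.1) holds for all $v\in\mathcal U_{\rm ad}$.

Since $h(0)=0$, we have $y>0$. With $D=1+\|u^\circ\|_{L^2(Q)}$, the equations give $|\sigma|\lesssim1$ and $|\theta+\ell y|\lesssim D$. Thus $y'\ge-CDy^p$, and $y(T)\gtrsim D^{-1/(p-1)}$. Arguing as in (7.2), we get $\mathrm J(u^\circ)\gtrsim b_5^{1/p}$. Finally, $\gamma>1/(p-1)$ implies $\gamma/(\gamma+1)>1/p$.

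**(iv)** The constraint $\varphi\ge-1$ is preserved under uniform convergence, so $\mathrm J_+$ is attained. Suppose that a minimiser is invariant under all the rotations. Then so is its state, by uniqueness.

For invariant functions, the norms in (2.1)–(2.3) are equivalent to those on the planar meridian section, so these inequalities hold with $d=2$. The dimension enters the proof of Theorem 4.1 only through them. That theorem therefore applies to this state with the exponent

$$\gamma'=\frac{2p+3}{3(p-1)}<\frac{6p+5}{5(p-1)}=\gamma.$$

It follows that $\mathrm J_+\gtrsim b_5^{\gamma'/(\gamma'+1)}$, which contradicts (i) for small $b_5$.

The rotations fixing a minimiser thus form a closed proper subgroup of the circle, which is finite. The orbit of the minimiser is a continuum of minimisers. ∎

## References

[ABCFY26] A. Agosti, E. Beretta, C. Cavaterra, M. Fornoni, M. Yamamoto, *Carleman estimates for backward Cahn–Hilliard-reaction-diffusion problems*, arXiv:2606.16904.

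[Agm65] S. Agmon, *Lectures on Elliptic Boundary Value Problems*, Van Nostrand, 1965.

[CCR25] G. Cavalleri, P. Colli, E. Rocca, *Well-posedness for a fourth-order nonisothermal tumor growth model of Caginalp type*, arXiv:2508.07979.

[CCR26] G. Cavalleri, P. Colli, E. Rocca, *Optimal control for a fourth-order nonisothermal tumor growth model of Caginalp type*, arXiv:2604.24108.

[CGMR17] P. Colli, G. Gilardi, G. Marinoschi, E. Rocca, *Sliding mode control for a phase field system related to tumor growth*, arXiv:1706.03564.

[CGRS17] P. Colli, G. Gilardi, E. Rocca, J. Sprekels, *Optimal distributed control of a diffuse interface model of tumor growth*, Nonlinearity 30 (2017).

[CSS21] P. Colli, A. Signori, J. Sprekels, *Optimal control of a phase field system modelling tumor growth with chemotaxis and singular potentials*, Appl. Math. Optim. 83 (2021).

[EK20] M. Ebenbeck, P. Knopf, *Optimal control theory and advanced optimality conditions for a diffuse interface model of tumor growth*, ESAIM Control Optim. Calc. Var. 26 (2020).

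[FLMR95] M. Fliess, J. Lévine, P. Martin, P. Rouchon, *Flatness and defect of non-linear systems: introductory theory and examples*, Internat. J. Control 61 (1995).

[FZ00] E. Fernández-Cara, E. Zuazua, *The cost of approximate controllability for heat equations: the linear case*, Adv. Differential Equations 5 (2000).

[GLR18] H. Garcke, K. F. Lam, E. Rocca, *Optimal control of treatment time in a diffuse interface model of tumor growth*, Appl. Math. Optim. 78 (2018).

[Kha10] A. Y. Khapalov, *Controllability of Partial Differential Equations Governed by Multiplicative Controls*, Lecture Notes in Math. 1995, Springer, 2010.

[LTZ17] J. Lohéac, E. Trélat, E. Zuazua, *Minimal controllability time for the heat equation under unilateral state or control constraints*, Math. Models Methods Appl. Sci. 27 (2017).

[Nas58] J. Nash, *Continuity of solutions of parabolic and elliptic equations*, Amer. J. Math. 80 (1958).

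[Nir59] L. Nirenberg, *On elliptic partial differential equations*, Ann. Scuola Norm. Sup. Pisa 13 (1959).

[Pig23] D. Pighin, *Nonuniqueness of minimizers for semilinear optimal control problems*, J. Eur. Math. Soc. 25 (2023).
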